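# OVERFITTING LIMITS FOR ACE-TYPE METHODS WITH BINS OF FIXED SIZE

Claude

*Autonomous unpublished manuscript*

An ACE-type method transforms each of $M$ variables so as to minimize a function of the resulting correlation matrix. We ask what such a method converges to when the transformations are step functions with a fixed number of observations per step, so that the number of parameters is proportional to the sample size. Assuming a strictly positive copula density that is Hölder continuous of order greater than $1/2$, we show that the set of attainable sample correlation matrices converges in probability to an explicit set. For independent variables and $k$ observations per step, the limit consists of the Gram matrices obtained by tilting each vector of an orthonormal frame through an angle of at most $\arcsin k^{-1/2}$. Dependent variables give this same limit exactly when the entrywise square of every attainable population correlation matrix has largest eigenvalue at most $k/(k-1)$. Closed forms follow for ACE regression and canonical correlation (with fewer parameters than observations) and for the first nonlinear principal component (with a common $k$).

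*AMS subject classifications.* Primary 62H12; secondary 62G05, 60B20.

*Key words and phrases.* ACE, method of sieves, overfitting, ranks, phase transition.

## 1. Introduction

The method of sieves obtains consistency by keeping the class of transformations so small that sample correlations are uniformly close to population correlations. We study a sieve for which this fails by a fixed amount, and we determine the failure exactly, for all ACE-type problems at once.

**1.1. *ACE-type problems.*** Let $\mathbf X=(X_1,\dots,X_M)'$, $M\ge2$, have distribution $F$. Let $\Phi$ be the class of transformations $\phi=(\phi_1(X_1),\dots,\phi_M(X_M))'$ whose coordinates have mean 0 and variance 1, and write $U(\phi)$ for the correlation matrix. Koyak (1990) placed the ACE regression of Breiman and Friedman (1985), nonlinear canonical correlation and nonlinear principal components in one family. Each minimizes $T(U(\phi))$, where
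$$T^2(U)=\inf_{A\in\mathbf A(U)}\operatorname{tr}A'UA$$
for a suitable set of matrices $\mathbf A(U)$. The only property of $T$ that we use is its continuity on the positive-definite matrices.

The distribution enters these problems only through the set $U(\Phi)=\{U(\phi):\phi\in\Phi\}$. In the same way, the data enter only through the set of sample correlation matrices that the sieve can produce. Koyak proved consistency for sieves of dimension $N^\tau$, with $\tau<1/2$ in the case of cosines, and Burman (1991) obtained rates for splines in the regression problem. Our question is this: *which correlation matrices can be produced when the dimension of the sieve is proportional to the sample size $N$?*

**1.2. *The sieve.*** Fix integers $k_1,\dots,k_M\ge2$ and put $\alpha_j=1/k_j$. Let $N\to\infty$ through the multiples of their least common multiple $k_*$. Given independent observations $\mathbf X^{(1)},\dots,\mathbf X^{(N)}$ from $F$, sort them by the $j$th coordinate and cut the list into consecutive *bins* of $k_j$ observations. The sieve consists of all $\phi$ for which each $\phi_j$ is constant on these $\alpha_jN$ bins, with sample mean 0 and sample variance 1. Let $\hat{\mathcal U}_N$ be the set of their sample correlation matrices, and let
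$$\hat\zeta_N^*=\inf\{T(U):U\in\hat{\mathcal U}_N\}$$
be the fitted value of the criterion.

Theorem 2.1 gives the limit of $\hat{\mathcal U}_N$, and hence of $\hat\zeta_N^*$. Theorem 2.2 says exactly when this limit is affected by the dependence in $F$. Section 3 evaluates the limit for the standard criteria.

The nearest earlier results concern eigenvalues. They treat linear canonical correlation of two high-dimensional vectors [Wachter (1980), Bao, Hu, Pan and Zhou (2019)] and random regular graphs with finitely many vertex types [Bordenave and Collins (2019), Bowen (2026)]. They are compared with ours in Section 4.

**1.3. *Assumption on $F$ and notation.*** The following is assumed throughout.

ASSUMPTION 1. The marginals of $F$ are continuous. Its copula has a density $f$ that is strictly positive on $[0,1]^M$ and Hölder continuous there, of some order greater than $1/2$.

The sieve depends only on ranks, so we take the marginals to be uniform. Let $\mathbf H_j\subset L^2(F)$ be the space of mean-zero functions of $X_j$, and put $\mathbf H_+=\mathbf H_1+\dots+\mathbf H_M$. Comparison with Lebesgue measure gives
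$$\Big\|\sum_j\psi_j\Big\|^2\ge(\min f)\sum_j\|\psi_j\|^2,\qquad\psi_j\in\mathbf H_j,\tag{1.1}$$
so sums of the $\mathbf H_j$ are closed. Since $f$ is bounded, the conditional expectation operators between distinct $\mathbf H_j$ are compact.

We write $G(v)$ for the Gram matrix of a tuple of vectors $v=(v_1,\dots,v_M)$, and $U\circ U$ for the matrix $(U_{ij}^2)$. Inequalities between symmetric matrices refer to the semidefinite order.

## 2. The limit set

Let $\mathcal N$ be an infinite-dimensional real Hilbert space, which will represent sampling noise. Put $\mathcal H=\mathbf H_+\oplus\mathcal N$, and let $\Pi_j$ be the orthogonal projection of $\mathcal H$ onto $\mathbf H_j$.

DEFINITION 2.1. A tuple $v\in\mathcal H^M$ is *admissible* if there are orthonormal $e_1,\dots,e_M\in\mathcal N$ such that
$$\langle v_j,e_j\rangle\ge(1-\alpha_j)^{1/2}\|v_j-\Pi_jv_j\|,\qquad j=1,\dots,M.\tag{2.1}$$
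The set of Gram matrices of admissible tuples of unit vectors is denoted $\mathcal U_\alpha(F)$. The subset arising from tuples in $\mathcal N^M$ is denoted $\mathcal U_\alpha^0$.

Condition (2.1) holds if and only if $v_j=\psi_j+w_j$ for some $\psi_j\in\mathbf H_j$ and some $w_j$ with
$$\langle w_j,e_j\rangle\ge(1-\alpha_j)^{1/2}\|w_j\|.\tag{2.2}$$
Thus $v_j$ is a true transformation plus a noise vector. The noise vector may be tilted away from $e_j$, in any direction, through an angle of at most $\arcsin\sqrt{\alpha_j}$. The set $\mathcal U_\alpha^0$ is compact and does not depend on $F$.

Admissibility is preserved when the $v_j$ are multiplied by real scalars, since the sign of $e_j$ may be changed. It is also preserved when $v_j$ is replaced by $v_j+\delta e_j$ with $\delta>0$, and this makes (2.1) strict.

THEOREM 2.1. *Under Assumption 1 the following hold in probability.*

(i) *The Hausdorff distance between $\hat{\mathcal U}_N$ and $\mathcal U_\alpha(F)$ tends to $0$.*

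(ii) *If $\sum_j\alpha_j<1$, or if $T$ is continuous on all correlation matrices, then*
$$\hat\zeta_N^*\to\inf\{T(U):U\in\mathcal U_\alpha(F)\}.$$

Let $\Delta$ be the diagonal matrix with entries $1/(1-\alpha_j)=k_j/(k_j-1)$.

THEOREM 2.2. *The equality $\mathcal U_\alpha(F)=\mathcal U_\alpha^0$ holds if and only if*
$$U\circ U\le\Delta\qquad\text{for every }U\in U(\Phi).\tag{2.3}$$
*If (2.3) fails, there is a positive-definite $\Theta$ such that $\operatorname{tr}\Theta U$ has a strictly smaller infimum on $\mathcal U_\alpha(F)$ than on $\mathcal U_\alpha^0$.*

Independent variables have $U(\Phi)=\{I\}$ and satisfy (2.3). Under (2.3), therefore, every criterion covered by Theorem 2.1(ii) has the limit it would have on pure noise. When (2.3) fails, the ACE-type problem with $\mathbf A=\{\Theta^{1/2}\}$ has a different limit.

Theorem 2.1(i) is proved in the Appendix. The other assertions rest on three geometric lemmas, which are valid for any numbers $\alpha_j\in(0,1)$ and any closed subspaces $\mathbf H_j$ of $\mathbf H_+$. We use repeatedly the inequality
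$$\operatorname{tr}\Theta G(v)\ge2\sum_j\langle v_j,y_j\rangle-\operatorname{tr}\Theta^{-1}G(y).\tag{2.4}$$
It holds for positive-definite $\Theta$ and all tuples $v,y$, by completing the square.

LEMMA 2.1. *Let $n_1,\dots,n_M$ be vectors in an infinite-dimensional Hilbert space, with Gram matrix $G$, and let $b_j\ge0$. The following are equivalent.*

(a) *There are orthonormal $e_j$ with $\langle n_j,e_j\rangle\ge b_j$ for all $j$.*

(b) *$\operatorname{tr}\Theta G\ge\sum_jb_j^2/(\Theta^{-1})_{jj}$ for every positive-definite $\Theta$.*

(c) *$\operatorname{tr}(xGx)^{1/2}\ge\sum_jb_jx_j$ for every $x=\operatorname{diag}(x_j)\ge0$.*

PROOF. Given (a), apply (2.4) with $y_j=b_je_j/(\Theta^{-1})_{jj}$ to obtain (b).

Given (b) and $x>0$, put $R=(xGx+\varepsilon I)^{1/2}$ and $\Theta=xR^{-1}x$. Then
$$\operatorname{tr}R\ge\operatorname{tr}\Theta G\ge\sum_jb_j^2x_j^2/R_{jj}\ge2\sum_jb_jx_j-\operatorname{tr}R.$$
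Letting $\varepsilon\downarrow0$ and using continuity in $x$ gives (c).

Finally, the vectors $(\langle n_j,e_j\rangle)_j$ with $G(e)\le I$ form a compact convex subset of $\mathbf R^M$. By the singular value decomposition, the maximum of $\sum x_j\langle n_j,e_j\rangle$ over this set is $\operatorname{tr}(xGx)^{1/2}$. Under (c), no hyperplane strictly separates the set from the orthant $\{z:z_j\ge b_j\text{ for all }j\}$, so the two meet. Take a corresponding tuple $e$. Add to it a tuple with Gram matrix $I-G(e)$ that is orthogonal to all the $n_j$ and $e_j$. This gives (a). □

LEMMA 2.2. *Let $w_j$, $j\in\mathcal I$, be nonzero vectors satisfying (2.2), and suppose $a=\sum_{\mathcal I}\alpha_j<1$. Then they are linearly independent, and every $w$ in their span lies within $\sqrt a\,\|w\|$ of $\operatorname{span}\{e_j:j\in\mathcal I\}$.*

PROOF. Let $\Pi$ project onto the span of the $w_j$, and let $h$ be a unit vector orthogonal to the $e_j$, $j\in\mathcal I$. Then
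$$|\mathcal I|\ge\operatorname{rank}\Pi\ge\sum_{\mathcal I}\|\Pi e_j\|^2+\|\Pi h\|^2\ge|\mathcal I|-a+\|\Pi h\|^2.$$
Hence the rank is $|\mathcal I|$ and $\|\Pi h\|^2\le a$. □

PROOF OF THEOREM 2.1(ii). Given part (i), it suffices to show that the eigenvalues of the matrices in $\mathcal U_\alpha(F)$ are bounded away from 0 when $a=\sum\alpha_j<1$. For $\mathcal U_\alpha^0$ this follows from Lemma 2.2 and compactness.

In general, write $v_j=\psi_j+w_j$ as in (2.2). For real $x_j$ put $\psi=\sum x_j\psi_j$ and $w=\sum x_jw_j$. Lemma 2.2 gives $|\langle\psi,w\rangle|\le\sqrt a\,\|\psi\|\|w\|$. By (1.1) and the bound for $\mathcal U_\alpha^0$, there is a constant $c>0$ such that
$$\|\psi+w\|^2\ge(1-\sqrt a)(\|\psi\|^2+\|w\|^2)\ge c\sum_jx_j^2(\|\psi_j\|^2+\|w_j\|^2)\ge\frac c2\sum_jx_j^2.\qquad\square$$

For a positive-definite correlation matrix $C$, let $\varrho(C)$ be the spectral radius of $\Delta^{-1}(C\circ C)$. Thus $\varrho(C)\le1$ if and only if $C\circ C\le\Delta$. For $g_j\in\mathbf H_j$ and $v_j\in\mathcal H$, define
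$$L_C(g)=\operatorname{tr}CG(g)-\sum_j\frac{\|g_j\|^2}{1-\alpha_j},\qquad Q_C(v)=\operatorname{tr}C^{-1}G(v)-\sum_j(1-\alpha_j)\|v_j\|^2.$$

LEMMA 2.3. (a) *If $L_C(g)\le0$ for all $g$, then $Q_C(v)\ge0$ for all admissible $v$.*

(b) *If $\varrho(C)=1$, some nonzero admissible $v$ has $Q_C(v)=0$.*

(c) *If $\varrho(C)<1$ and $g\ne0$, some nonzero admissible $v$ has $Q_C(v)\le-L_C(g)$.*

PROOF. For (a), put $y_j=(1-\alpha_j)\Pi_jv_j+\langle v_j,e_j\rangle e_j$. The hypothesis gives $\operatorname{tr}CG(y)\le\sum\langle v_j,y_j\rangle$, and (2.1) gives $\langle v_j,y_j\rangle\ge(1-\alpha_j)\|v_j\|^2$. Now apply (2.4) with $\Theta=C^{-1}$.

For (b) and (c), choose orthonormal $e_j\in\mathcal N$ and set
$$h_i=\sum_jC_{ij}g_j,\qquad v_i=h_i+\sum_jC_{ij}t_je_j,$$
with $t_j\ge0$, and with $g=0$ in case (b). Equality holds in (2.1) provided that
$$t_i^2=(1-\alpha_i)\Big(\sum_jC_{ij}^2t_j^2+\|h_i-\Pi_ih_i\|^2\Big).$$
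In case (b) a Perron eigenvector is a nonnegative solution $(t_i^2)$. In case (c) the Neumann series supplies one. In both cases $v\ne0$, because $C$ is invertible. Direct calculation gives
$$Q_C(v)=\sum_i\langle h_i,g_i\rangle-\sum_i(1-\alpha_i)\|\Pi_ih_i\|^2.$$
This is 0 in case (b). It is at most $-L_C(g)$ in case (c), since
$$(1-\alpha_i)\|\Pi_ih_i\|^2\ge2\langle h_i,g_i\rangle-\|g_i\|^2/(1-\alpha_i).\qquad\square$$

PROOF OF THEOREM 2.2. Assume (2.3), and suppose that $U=G(v)$ lies in $\mathcal U_\alpha(F)$ but not in $\mathcal U_\alpha^0$. Put $U_s=(1-s)I+sU$, and consider the minimum of
$$\operatorname{tr}(xU_sx)^{1/2}-\sum_j(1-\alpha_j)^{1/2}x_j\tag{2.5}$$
over diagonal $x\ge0$ with trace 1. It is positive at $s=0$, and by Lemma 2.1 it is negative at $s=1$. Choose $s\in(0,1)$ at which it vanishes, and a minimizer $x$. By homogeneity, $x$ minimizes (2.5) over all diagonal $x\ge0$. Discard the indices with $x_j=0$; both (2.3) and admissibility pass to subfamilies.

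The matrix $R=(xU_sx)^{1/2}$ is now positive definite, and $\partial\operatorname{tr}R/\partial x_j=R_{jj}/x_j$. Hence $r_j:=R_{jj}=(1-\alpha_j)^{1/2}x_j$. Let $C_{ij}=R_{ij}(r_ir_j)^{-1/2}$. The identity $(R^2)_{jj}=x_j^2$ becomes
$$(1-\alpha_j)\sum_iC_{ij}^2r_i=r_j,$$
so $\varrho(C)=1$. Any $g$ can be written as $g_j=y_j\phi_j$ with $y_j\ge0$ and $\phi\in\Phi$. Then
$$\operatorname{tr}CG(g)\le\tfrac12y'\big(C\circ C+U(\phi)\circ U(\phi)\big)y\le y'\Delta y.$$
Lemma 2.3(a) therefore applies to the tuple $(x_jr_j^{-1/2}v_j)$, and it yields $\operatorname{tr}R^{-1}xUx\ge\operatorname{tr}R$. We also have $\operatorname{tr}R^{-1}x^2\ge\sum x_j^2/r_j>\operatorname{tr}R$. Together these contradict $\operatorname{tr}R^{-1}xU_sx=\operatorname{tr}R$.

Conversely, suppose $U=U(\phi)$ has $\varrho(U)>1$, and define $U_s$ as before. Let $s_0\in(0,1)$ be the least $s$ with $\varrho(U_s)=1$. There is a nonzero $y\ge0$ with
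$$s_0^2\sum_{i\ne j}U_{ij}^2y_iy_j=y'(\Delta-I)y>0.$$
Take $s\in(s_0^2,s_0)$, $C=U_s$ and $g_j=y_j\phi_j$. Then $\varrho(C)<1$ and $L_C(g)=(s/s_0^2-1)y'(\Delta-I)y>0$. By Lemma 2.3(c), some admissible $v$ has $Q_C(v)<0$. After a small perturbation, every $v_j$ is nonzero. Put $x=\operatorname{diag}\|v_j\|$ and $\Theta=xC^{-1}x$. The Gram matrix of the normalized tuple violates the inequality in Lemma 2.1(b) with $b_j^2=1-\alpha_j$, while every member of $\mathcal U_\alpha^0$ satisfies it. □

## 3. Limits of the standard criteria

**3.1. *Regression and canonical correlation.*** Partition the indices into nonempty sets $\mathcal I$ and $\mathcal J$. Let $\rho$ be the maximal correlation between $\mathbf H_{\mathcal I}=\sum_{\mathcal I}\mathbf H_j$ and $\mathbf H_{\mathcal J}=\sum_{\mathcal J}\mathbf H_j$, and let $\hat\rho_N$ be its sample version over the sieve. When $\mathcal I$ contains only the response, $\hat\rho_N^2$ is the optimal $R^2$ of ACE regression.

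COROLLARY 3.1. *Let $a=\sum_{\mathcal I}\alpha_j$ and $b=\sum_{\mathcal J}\alpha_j$ satisfy $a+b<1$. Put*
$$r_c=\Big(\frac{ab}{(1-a)(1-b)}\Big)^{1/2},\qquad r=\max(\rho^2,r_c).$$
*Under Assumption 1,*
$$\hat\rho_N^2\to\frac{(a+(1-a)r)(b+(1-b)r)}{r}\qquad\text{in probability.}\tag{3.1}$$

PROOF. By Theorem 2.1, $\hat\rho_N$ tends to the supremum of the cosine between $\sum_{\mathcal I}v_j$ and $\sum_{\mathcal J}v_j$ over admissible $v$. By Lemma 2.2, these two sums form an admissible pair for the subspaces $(\mathbf H_{\mathcal I},\mathbf H_{\mathcal J})$ and the ratios $(a,b)$.

Every admissible pair arises in this way. To see this, let $w\ne0$ satisfy $\langle w,e\rangle\ge(1-a)^{1/2}\|w\|$. Choose orthonormal $e_j\in\mathcal N$, $j\in\mathcal I$, such that $e=\sum(\alpha_j/a)^{1/2}e_j$ and $Z=\operatorname{span}\{e_j\}\ominus e$ is orthogonal to all other vectors in use. Let $w_j$ be the projection of $e_j$ onto $\mathbf Rw\oplus Z$. Then $\|e_j-w_j\|^2\le\alpha_j$, so (2.2) holds, and $w$ is a linear combination of the $w_j$. The same construction applies to $\mathcal J$.

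We may therefore use Lemma 2.3 with two variables. Let $C$ have off-diagonal entry $\kappa=r_c/\sqrt r<1$. Since $\kappa\rho\le r_c$, we have $L_C\le0$. The conclusion $Q_C(v)\ge0$ reads
$$2\kappa\langle v_1,v_2\rangle\le(a+(1-a)\kappa^2)\|v_1\|^2+(b+(1-b)\kappa^2)\|v_2\|^2.\tag{3.2}$$
If $\rho^2\le r_c$, then $\varrho(C)=1$. Otherwise $\varrho(C)<1$, and $L_C(g)=0$ for some $g\ne0$, because $\rho$ is attained by compactness. In both cases a nonzero admissible pair gives equality in (3.2). The two vectors can be rescaled separately, so the largest squared cosine is
$$(a+(1-a)\kappa^2)(b+(1-b)\kappa^2)/\kappa^2.$$
Substituting $\kappa^2=r_c^2/r$ gives (3.1). □

For example, with nine predictors and 20 observations per bin, ACE regression on independent variables has $R^2\to0.67$, to two decimals.

**3.2. *Principal components.*** Suppose that all $k_j$ equal $k$, and put $\alpha=1/k$. Let $\hat\lambda_N^{(d)}$ be the maximum over $\hat{\mathcal U}_N$ of the sum of the $d$ largest eigenvalues. Let $\lambda$ be the supremum over $U(\Phi)$ of the largest eigenvalue.

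COROLLARY 3.2. *Under Assumption 1 the following hold in probability.*

(i) *With $t=\max\{\lambda-1,\ ((M-1)/(k-1))^{1/2}\}$,*
$$\hat\lambda_N^{(1)}\to1+(M-2)\alpha+(1-\alpha)t+(M-1)\alpha/t.$$

(ii) *If (2.3) holds, then for $1\le d<M$,*
$$\hat\lambda_N^{(d)}/M\to\sin^2\min\big\{\pi/2,\ \arcsin\sqrt{d/M}+\arcsin\sqrt\alpha\big\}.$$

PROOF. (i) If $M=k=2$, then $\mathcal U_\alpha^0$ contains the matrix of ones, and the limit is 2 as claimed. Otherwise let $C$ have all off-diagonal entries equal to $\kappa=\alpha/((1-\alpha)t)<1$. Then $L_C\le0$, and $Q_C(v)\ge0$ reads
$$\Big\|\sum v_j\Big\|^2\le\kappa^{-1}(1+(M-1)\kappa)(\alpha+(1-\alpha)\kappa)\sum\|v_j\|^2.$$
The constant is the stated limit. As in Corollary 3.1, either $\varrho(C)=1$, or $\varrho(C)<1$ and $L_C$ vanishes at some $g\ne0$. Hence equality is attained.

(ii) Write $d/M=\sin^2\omega_0$. For $U\in\mathcal U_\alpha^0$, write the sum of the $d$ largest eigenvalues as $M\sin^2\omega$, where $0<\omega_0\le\omega\le\pi/2$. Lemma 2.1(c) and the Cauchy–Schwarz inequality give
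$$M\sqrt{1-\alpha}\le\operatorname{tr}U^{1/2}\le M\cos(\omega-\omega_0).$$
This proves the upper bound.

For the converse, the Schur–Horn theorem provides a projection matrix $\Pi$ of rank $d$ with constant diagonal. The matrix
$$\frac{\sin\omega}{\sin\omega_0}\,\Pi+\frac{\cos\omega}{\cos\omega_0}\,(I-\Pi)$$
has unit columns and diagonal entries $\cos(\omega-\omega_0)$. Its square therefore lies in $\mathcal U_\alpha^0$ whenever $\cos(\omega-\omega_0)\ge\sqrt{1-\alpha}$. □

With ten independent variables and $k=20$, two nonlinear components explain about 40% of the variance in the limit. The population figure is 20%.

## 4. Discussion

Formula (3.1) is the one found by Bao, Hu, Pan and Zhou (2019) for linear canonical correlation of Gaussian vectors with a finite-rank signal. Its null value is the upper edge of the law of Wachter (1980); see also Bykhovskaya and Gorin (2023). Those results do not cover bin indicators, which are sparse and strongly dependent. What is new in Corollary 3.1 is that the formula holds for ACE, with any number of variables on either side.

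The bins form a regular hypergraph on the observations, so Theorem 2.1 is also related to the theorem of Friedman (2008) on random regular graphs. For two independent variables, (3.1) is the spectral gap of a random biregular graph [Brito, Dumitriu and Harris (2022)]. Bordenave and Collins (2019) showed that norms of polynomials in uniform random permutations converge to their free counterparts, for which Lehner (1999) gave variational formulas. The closest result we know with dependence is that of Bowen (2026). He proves norm convergence for permutation graphs with finitely many colors and exactly prescribed rational edge frequencies, and he locates the outliers at the Kesten–Stigum threshold. For $M=2$ and a common $k$, condition (2.3) takes the same form, $(k-1)\rho^2\le1$. Our results treat independent sampling from a continuous distribution. They describe the whole attainable set, and so cover criteria that are not eigenvalue problems, and they give the threshold for all criteria together.

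Several ideas in the proofs are borrowed. Lemma 2.1 is a weighted form of the orthogonal Procrustes problem [Schönemann (1966)]. Lemma A.2(i) is modeled on the inequality of Haagerup (1979). Its proof counts nonbacktracking walks as in Bordenave (2020), and it follows Mohanty, O'Donnell and Paredes (2020) in placing independent local randomness on a fixed graph whose short cycles are far apart. Splitting a vector according to the first letter of a word is a standard device for free products; see Haagerup and Pisier (1993).

The theorems concern correlation matrices and globally optimal criterion values. We have not described the fitted transformations themselves. Condition (2.3) is a statement about ACE-type criteria on this sieve, and dependence satisfying it can still be detected with coarser bins. Finally, Assumption 1 excludes correlated normal variables, whose copula density is unbounded. We expect the same limit in that case but have not proved it.

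## APPENDIX

Here $C$ denotes a constant that does not depend on $N$ and may change from line to line. "With high probability" means with probability tending to 1. We give $\mathbf R^N$ the inner product $N^{-1}\sum x_iy_i$.

**A.1. *Blocks and words.*** Let $K$ be a multiple of $k_*$ with $K\sim\exp\sqrt{\log N}$, and let $\ell=\lfloor(\log N)^{1/4}\rfloor$. For fixed $C$ and $\varepsilon>0$,
$$(\log N)^C=o((1+\varepsilon)^\ell),\qquad(\log N)^{C\ell}=K^{o(1)},\qquad K^{C\ell}=N^{o(1)}.\tag{A.1}$$
For each coordinate, group consecutive bins into *blocks* of $K$ or $K+k_*$ observations, using fixed intervals of ranks. Let $P_j$ and $E_j$ be the projections of $\mathbf R^N$ that average over the bins and over the blocks of coordinate $j$. Let $E_0$ average over a fixed partition of $\{1,\dots,N\}$ into cells of sizes between $K/(3M)$ and $K/(2M)$. The largest spacing in each coordinate is $O(\log N/N)$ with high probability, and then every block has width $O(K\log N/N)$.

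Put $\gamma_j=\sqrt{k_j-1}$, $\gamma=\max\gamma_j$, $c_j=\gamma_j-1/\gamma_j$, and
$$A_j=\frac{P_j-\alpha_jI}{\sqrt{\alpha_j(1-\alpha_j)}},\qquad B_j=A_j(I-E_j)=A_j-\gamma_jE_j.$$
These symmetric matrices have norm at most $\gamma$ and satisfy
$$\begin{gathered}A_j^2=I+c_jA_j,\qquad B_j^2=I-E_j+c_jB_j,\\ P_j-E_j=\alpha_j(I-E_j)+\sqrt{\alpha_j(1-\alpha_j)}\,B_j.\end{gathered}\tag{A.2}$$
A *word* $u=j_1\cdots j_t$, of length $|u|=t\ge0$, is a sequence in $\{1,\dots,M\}$ whose consecutive letters differ. Write $B_u=B_{j_1}\cdots B_{j_t}$, and define $A_u$ in the same way.

The first lemma says that the blocks are too coarse to overfit. It is a version of Koyak's uniform $L^2$ consistency.

LEMMA A.1. *There are random $\delta_N\to0$ in probability with the following property. For all mean-zero $s_j\in\operatorname{ran}E_j$ with $\|s_j\|\le1$, $1\le j\le M$, there are $\psi_j\in\mathbf H_j$ with $\|G(s)-G(\psi)\|\le\delta_N$.*

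PROOF. Divide $[0,1]$ into $m=\lceil N/\sqrt K\rceil$ equal intervals. Let $b(\mathbf X)\in\mathbf R^{Mm}$ list their indicators for all coordinates, multiplied by $\sqrt m$. Then $b'b=Mm$ and $\|\mathbb Ebb'\|\le M$.

We use the matrix Bernstein inequality [Tropp (2012)]. For independent centered symmetric $n\times n$ matrices with $\|Z_i\|\le R$ and $\|\sum\mathbb EZ_i^2\|\le\sigma^2$, it states that
$$\operatorname{Prob}\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le2n\exp\{-t^2/(2\sigma^2+2Rt/3)\}.$$
Thus, for fixed $\varepsilon\in(0,1)$, the sample mean of $bb'$ is within $\varepsilon$ of $\mathbb Ebb'$ except with probability $2Mm\exp(-\varepsilon^2\sqrt K/C)\to0$. So sample inner products converge uniformly over the unit balls of these step functions. In particular, with high probability each interval holds at most $2\sqrt K$ observations.

Let $\psi_j$ agree with $s_j$ on each interval whose observations lie in one block, and let it vanish elsewhere. This alters at most $4\sqrt K$ entries in each block. The sample values of $\psi_j$ are therefore within $2K^{-1/4}$ of $s_j$ in norm. By the uniform convergence, $G(\psi)-G(s)$ and the means of the $\psi_j$ tend to 0 uniformly. Centering the $\psi_j$ completes the proof. □

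The main probabilistic estimates are the following. They are proved in A.4.

LEMMA A.2. (i) *There is a $C$ such that, for any nonrandom real coefficients $a_u$ (which may depend on $N$), with high probability*
$$\Big\|\sum_{|u|\le\ell}a_uB_u\Big\|\le(\log N)^C\Big(\sum_ua_u^2\Big)^{1/2}.$$

(ii) *With high probability, $\|E_iB_uE_j\|\le K^{-1/4}$ for all $0\le i,j\le M$ and $1\le|u|\le\ell$.*

A *series of depth $r$* is an expression
$$z=\sum_{|u|\le r}\sum_{i=0}^MB_u\sigma_{u,i},\qquad\sigma_{u,i}\in\operatorname{ran}E_i.$$
Its *size* is $\sum\gamma^{|u|}\|\sigma_{u,i}\|$. Its *$j$th branch* is the sum of the terms whose word begins with $j$. The terms with the empty word form branch 0. We need three facts.

(S1) Multiplication by $P_j$, $E_j$ or $B_j$ raises the depth by at most 1 and the size by at most a constant factor. This follows from (A.2).

(S2) For any $w$, the vector $(A_u-B_u)w$ is a series of depth at most $|u|$ and size at most $|u|\gamma^{|u|}\|w\|$. Indeed,
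$$A_u-B_u=\sum_rB_{j_1\cdots j_{r-1}}\gamma_{j_r}E_{j_r}A_{j_{r+1}\cdots j_t}.$$

(S3) On the event in Lemma A.2(ii), take two series of depth at most $\ell/2$ and size at most $C^\ell$. Branches of them with different indices have inner product at most $C^{2\ell}K^{-1/4}=o(1)$ in absolute value. The reason is that, for words $u,\tilde u$ in different branches, the reversal of $u$ followed by $\tilde u$ is a nonempty word.

**A.2. *Every sample matrix is close to $\mathcal U_\alpha(F)$.*** Fix a positive-definite $\Theta$ and a real $M\times M$ matrix $L$. Put $D_j=(1-\alpha_j)/(\Theta^{-1})_{jj}$. For $w_j\in\operatorname{ran}(P_j-E_j)$ and $s_j\in\operatorname{ran}E_j$, define
$$n_i=w_i+\sum_jL_{ij}s_j,\qquad J(w,s)=\sum_jD_j\|w_j\|^2-\operatorname{tr}\Theta G(n).$$
Let $\lambda_N$ be the maximum of $J$ on the sphere $\sum(\|w_j\|^2+\|s_j\|^2)=1$.

LEMMA A.3. *For every $\varepsilon>0$, $\lambda_N<\varepsilon$ with high probability.*

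PROOF. We first bound $J$ on series. We then show that a maximizer with $\lambda_N\ge\varepsilon$ must be close to a series.

*Step 1.* Suppose $(w,s)$ lies on the sphere and each $w_j$ is within $o(1)$ of a series of depth at most $\ell/2-1$ and size at most $C^\ell$. Split this series into its $j$th branch $z_j$ and the remainder $\eta_j$. By (S3),
$$\|z_j\|^2+\|\eta_j\|^2=\|w_j\|^2+o(1).$$
All words in $B_j\eta_j$ begin with $j$, so $\langle\eta_j,B_j\eta_j\rangle=o(1)$. By (A.2), $\|(P_j-E_j)\eta_j\|^2\le\alpha_j\|\eta_j\|^2+o(1)$. Consequently
$$\|\eta_j\|^2=\langle w_j,(P_j-E_j)\eta_j\rangle+o(1)\le\sqrt{\alpha_j}\,\|w_j\|\|\eta_j\|+o(1),$$
and so $\|z_j\|^2\ge(1-\alpha_j)\|w_j\|^2-o(1)$. Up to $o(1)$, the $z_j$ are orthogonal to one another and $\langle n_j,z_j\rangle=\|z_j\|^2$. Applying (2.4) with $y_j=z_j/(\Theta^{-1})_{jj}$ gives $J(w,s)\le o(1)$.

*Step 2.* Consider the Hilbert space with an orthonormal basis $\{\xi_u\}$ indexed by all words. For $u$ not beginning with $j$, define
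$$A_j^\circ\xi_u=\xi_{ju},\qquad A_j^\circ\xi_{ju}=\xi_u+c_j\xi_{ju}.$$
These operators are self-adjoint and satisfy the first relation in (A.2). Hence $P_j^\circ=\alpha_jI+\sqrt{\alpha_j(1-\alpha_j)}A_j^\circ$ is a projection. Form the operator matrix
$$S=\big(P_i(D_i\delta_{ij}-\Theta_{ij})P_j\big)_{i,j},$$
and form $S^\circ$ in the same way from the $P_j^\circ$.

In this space every vector splits into exactly orthogonal branches. The calculation of Step 1, with $E_j=0$, $s=0$ and no error terms, shows that $S^\circ\le0$. With $\beta=1+\|\operatorname{diag}(D_j)-\Theta\|$, it follows that $\|S^\circ+\beta\|\le\beta$.

Let $h=\lfloor\ell/5\rfloor$. Expanding by the first relation in (A.2) gives
$$(S+\beta)^h=\sum_{|u|\le2h}Z_u\otimes A_u.$$
The $Z_u$ are nonrandom $M\times M$ matrices, and the same expansion holds for $S^\circ$ in terms of the $A_u^\circ$. Since $A_u^\circ\xi_\emptyset=\xi_u$, we have $\sum_u(Z_u)_{ij}^2\le\beta^{2h}$ for all $i,j$. By Lemma A.2(i), with high probability
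$$\Big\|\sum_uZ_u\otimes B_u\Big\|\le(\log N)^C\beta^h.\tag{A.3}$$

*Step 3.* Suppose that (A.3) and the event in Lemma A.2(ii) hold, and that $\lambda_N\ge\varepsilon$. A maximizer satisfies
$$\lambda_Nw_i=D_iw_i-(P_i-E_i)\sum_j\Theta_{ij}n_j.$$
With $\mu=\lambda_N+\beta$, this says that $\mu w=(S+\beta)w+y$, where
$$y_i=E_i\sum_j\Theta_{ij}n_j-P_i\sum_j(\Theta L)_{ij}s_j.$$
Each $y_i$ is a series of depth 1 and bounded size. Iterating,
$$w=\mu^{-h}\sum_u(Z_u\otimes B_u)w+\mu^{-h}\sum_u\big(Z_u\otimes(A_u-B_u)\big)w+\sum_{r<h}\mu^{-r-1}(S+\beta)^ry.$$
The first term has norm at most $(\log N)^C(1+\varepsilon/\beta)^{-h}=o(1)$. By (S1) and (S2), the coordinates of the other two terms are series of depth at most $2h+1$ and size at most $C^\ell$. Step 1 now gives $\lambda_N\le o(1)$, a contradiction for large $N$. □

We deduce that $\sup_{U\in\hat{\mathcal U}_N}\operatorname{dist}(U,\mathcal U_\alpha(F))\to0$ in probability. Any subsequence has a further subsequence along which, almost surely, $\delta_N\to0$ and $\limsup\lambda_N\le0$ for all rational $\Theta$ and $L$. Fix such an outcome, and take any sequence of transformations in the sieve. Split the sample vector of the $j$th coordinate as $s_j^N+w_j^N$, with $s_j^N\in\operatorname{ran}E_j$ and $w_j^N\in\operatorname{ran}(P_j-E_j)$. After a further extraction, the Gram matrix of these $2M$ vectors converges to that of some $s_j,w_j$ in an infinite-dimensional Hilbert space. It suffices to show that $G(s+w)$ lies in the closure of $\mathcal U_\alpha(F)$.

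By continuity, the limiting vectors satisfy $J(w,s)\le0$ for all $\Theta$ and $L$. Choose $L$ so that $n_j$ is the component of $w_j$ orthogonal to all the $s_i$. Apply Lemma 2.1 in the orthogonal complement of the $s_i$, with $b_j=(1-\alpha_j)^{1/2}\|w_j\|$. This gives orthonormal $e_j$ that are orthogonal to the $s_i$ and satisfy (2.2).

By Lemma A.1, $G(s)=\lim G(\psi^N)$ for some $\psi_j^N\in\mathbf H_j$. By continuity of the matrix square root, there are vectors $\tilde s_j^N\to s_j$, orthogonal to all the $e_i$, with $G(\tilde s^N)=G(\psi^N)$. Map $\tilde s_j^N$ to $\psi_j^N$, and map the remaining orthogonal directions in use isometrically into $\mathcal N$. This carries $\tilde s^N+w$ to an admissible tuple. After normalization, its Gram matrix tends to $G(s+w)$, as required.

**A.3. *Every matrix in $\mathcal U_\alpha(F)$ is nearly attained.*** The set $\mathcal U_\alpha(F)$ is totally bounded, so it is enough to approximate $G(v)$ for one admissible tuple of unit vectors. After an arbitrarily small perturbation we may assume that (2.1) is strict. Put $\psi_j=\Pi_jv_j$ and $w_j=v_j-\psi_j\ne0$.

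Choose orthonormal $e_j^+\in\mathcal N$ orthogonal to all vectors in use. Rotate $e_j$ toward $e_j^+$ until (2.2) is an equality, and keep the name $e_j$. Then
$$v_j=\psi_j+\|w_j\|\big(\sqrt{1-\alpha_j}\,e_j+\sqrt{\alpha_j}\,\eta_j\big),\qquad\eta_j=y_j+\sum_{i\ne j}m_{ji}e_i.\tag{A.4}$$
Here $\|\eta_j\|=1$, and $y_j$ is orthogonal to $\mathbf H_j$ and to every $e_i$. Moreover $y_j\ne0$. Otherwise $w_j$ would lie in the span of the rotated $e_i$ while being orthogonal to every $e_i^+$, which forces $w_j=0$. Hence
$$\theta=\max_j\sum_im_{ji}^2<1.$$

We first realize $\psi_j$ and $y_j$ in $\mathbf R^N$. For $g\in\mathbf H_i$, let $\hat g$ be $E_i$ applied to the vector of sample values of $g$. It differs from that vector by $o(1)$ in probability. This is clear for continuous $g$, and it follows in general by $L^2$ approximation. Extend $g\mapsto\hat g$ linearly to $\mathbf H_+$.

Suppose $g\in\mathbf H_+$ is orthogonal to $\mathbf H_j$. Given the $j$th coordinates, its sample values are independent and centered. Their image under $E_j$ then has expected squared norm at most $\|g\|^2/K$, so $E_j\hat g\to0$.

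The subspace of $\operatorname{ran}E_0$ orthogonal to $\operatorname{ran}E_1,\dots,\operatorname{ran}E_M$ has dimension at least $MN/K\ge M$. Map the $\mathcal N$-components of the $y_j$ isometrically into it. We obtain series $\hat\psi_j,\hat y_j$ of depth 0, with sizes bounded in probability. Their inner products converge to those of $\psi_j,y_j$, and $E_j\hat y_j\to0$.

Next we construct counterparts of the $e_j$. Put $z_j^{(0)}=0$ and
$$\eta_j^{(r)}=\hat y_j+\sum_{i\ne j}m_{ji}z_i^{(r)},\qquad z_j^{(r+1)}=B_j\eta_j^{(r)}.$$
The following limits are in probability, with $r$ fixed. All words in $z_j^{(r)}$ begin with $j$. By (S3), these vectors for different $j$ are asymptotically orthogonal to one another, and also to the $\hat\psi_i$ and $\hat y_i$. By Lemma A.2(ii), $E_j\eta_j^{(r)}\to0$. By (A.2) and (S3), $B_j$ therefore asymptotically preserves the norms of $\eta_j^{(r)}$ and $\eta_j^{(r)}-\eta_j^{(r-1)}$. Since $\|y_j\|^2+\sum_im_{ji}^2=1$, induction gives
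$$1-\theta^r\le\lim\|z_j^{(r)}\|^2\le1,\qquad\lim\|z_j^{(r+1)}-z_j^{(r)}\|^2\le\theta^r.$$

The vector $\hat v_j=\hat\psi_j+\|w_j\|\alpha_j^{-1/2}(P_j-E_j)\eta_j^{(r)}$ lies in $\operatorname{ran}P_j$, and its mean tends to 0. By (A.2),
$$\hat v_j=\hat\psi_j+\|w_j\|\big(\sqrt{1-\alpha_j}\,z_j^{(r+1)}+\sqrt{\alpha_j}\,\eta_j^{(r)}\big)+o(1).$$
Comparison with (A.4) shows that $G(\hat v)$ approaches $G(v)$ as $N\to\infty$ and then $r\to\infty$. Centering and normalizing $\hat v$ gives a member of the sieve. Together with A.2, this proves Theorem 2.1(i), given Lemma A.2.

**A.4. *Proof of Lemma A.2.***

*Step 1: Ranks within blocks.* Given the order statistics of all coordinates, an assignment of ranks has probability proportional to $e^\Psi$, where $\Psi=\sum_i\log f(\mathbf X^{(i)})$. Let $\mathcal G$ be generated by the order statistics and the block memberships. Given $\mathcal G$, let $\mathbb Q$ assign the ranks within blocks uniformly and independently.

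Let $\tau>1/2$ be the Hölder order, and let $\delta$ be the largest block width. A transposition within a block changes $\Psi$ by at most $C\delta^\tau$. If the ranks are revealed one at a time, the resulting Doob martingale has $MN$ increments, each bounded by $C\delta^\tau$. Hoeffding's lemma gives
$$\mathbb E_{\mathbb Q}\exp\{2(\Psi-\mathbb E_{\mathbb Q}\Psi)\}\le\exp(CN\delta^{2\tau}).$$
By Jensen's inequality, $\mathbb E_{\mathbb Q}\exp(\Psi-\mathbb E_{\mathbb Q}\Psi)\ge1$. The true conditional law thus has chi-square distance at most $\exp(CN\delta^{2\tau})-1$ from $\mathbb Q$. This tends to 0 in probability, so we may work under $\mathbb Q$.

*Step 2: Short cycles.* Let $\mathfrak G$ be the bipartite graph joining each observation to its $M$ blocks. The *cycle rank* of a graph is the number of edges, minus the number of nodes, plus the number of components. We claim that, with high probability,
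$$\text{every connected subgraph of }\mathfrak G\text{ with at most }6\ell\text{ edges has cycle rank at most }1.\tag{A.5}$$
Any transposition of ranks in one coordinate changes $e^\Psi$ by a bounded factor. Hence, given at most $6\ell$ prescribed ranks, one more prescribed rank has conditional probability at most $C/N$. A specified set of $e\le6\ell$ edges is therefore present with probability at most $(CK/N)^e$.

A subgraph violating (A.5) with $e$ edges has at most $e-1$ nodes, so there are at most $e^{Ce}(2N)^{e-1}$ candidates. By (A.1), the total probability is $N^{-1+o(1)}$. The event (A.5) belongs to $\mathcal G$. From now on we fix $\mathcal G$ and assume that (A.5) holds.

*Step 3: Moments in one block.* Put $\tilde B_j=A_j-\mathbb E_{\mathbb Q}A_j$. On a block of size $n$, its entry for two observations is $g$ evaluated at their ranks. Here $g(r,r)=0$ and
$$g(r,r')=\gamma_j^{-1}\mathbf 1\{r,r'\text{ lie in one bin}\}-\gamma_j/(n-1),\qquad r\ne r'.$$
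We have $\|\tilde B_j-B_j\|\le C/K$, and so $\|\tilde B_u-B_u\|\le C^\ell/K$. It is thus enough to prove the lemma for $\tilde B$, with $K^{-1/3}$ in part (ii). The kernel satisfies
$$|g|\le1,\qquad\sum_{r'}g(r,r')=0,\qquad\sum_{r'}g(r,r')^2\le1,\qquad\sum_{r'}|g(r,r')|\le2\gamma.$$

Let $H$ be a multigraph without loops or isolated vertices on $q\le(\log N)^2$ observations of the block. Suppose it has $m$ components, of which $\nu$ consist of one edge of multiplicity one. Put $d=q-2m$ and $\Lambda=(\log N)^5$. We claim that
$$\Big|\mathbb E_{\mathbb Q}\prod_{xy\in H}\tilde B_j(x,y)\Big|\le(1+K^{-1/2})\Lambda^{d+\nu}K^{-(q-m)-\nu/2}.\tag{A.6}$$

The expectation is an average over injective maps $\sigma$ from the vertices to the $n$ ranks. The indicator of injectivity equals
$$\sum_\pi\operatorname{sgn}(\pi)\mathbf 1\{\sigma\circ\pi=\sigma\},$$
where $\pi$ runs over the permutations of the vertices. Up to sign, the term for $\pi$ is an unrestricted sum over maps of the quotient graph in which each cycle of $\pi$ is contracted to a vertex.

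Say the quotient has $q-r$ vertices and $m-s$ components. Its sum vanishes if it has a loop or a vertex of degree one. Otherwise each of the $\nu$ single edges has been merged with another component, so $s\ge\nu/2$. Also, every component has at least two vertices, so $r\le d+2s$.

A component of the quotient with two vertices has a multiple edge and contributes at most $n$. For a component with $q'\ge3$ vertices, summing along a spanning tree gives at most $n(2\gamma)^{q'-1}\le n(4\gamma^2)^{q'-2}$. The term is therefore at most $n^{m-s}(4\gamma^2)^{d+2s-r}$ in absolute value. At most $q^{2r}$ permutations have $q-r$ cycles, so the total is at most
$$\sum_{s\ge\nu/2}n^{m-s}(q^2+4\gamma^2)^{d+2s}\le\frac{n^{m-\nu/2}\Lambda^{d+\nu}}{1-\Lambda^2/n}.$$
Dividing by $n(n-1)\cdots(n-q+1)\ge n^q(1-q^2/n)$ proves (A.6).

*Step 4: Segments.* Let $p=\lceil\log N\rceil$ and $1\le t\le\ell$. A *segment* consists of a word $j_1\cdots j_t$ and observations $x_0,\dots,x_t$, where $x_{r-1}$ and $x_r$ are distinct and share a block of coordinate $j_r$. Its weight is $\prod_r\tilde B_{j_r}(x_{r-1},x_r)$.

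Given $2p$ segments, the steps taken within any one block form a multigraph. Call its components *clusters*. Let $\Gamma$ be the bipartite graph joining each cluster to its observations. Each segment is a nonbacktracking walk of length $2t$ in $\Gamma$.

Let $\Gamma$ have $V$ observations, $\kappa$ components and cycle rank $\chi$. Let $\nu$ count the clusters that are passed only once, and let $d$ be the sum of $(\deg-2)$ over clusters. The sum of $(\deg-1)$ over clusters is $V-\kappa+\chi$. By (A.6) and the independence of the blocks, the product $W$ of the $2p$ weights satisfies
$$|\mathbb E_{\mathbb Q}W|\le2\Lambda^{d+\nu}K^{-(V-\kappa+\chi)-\nu/2}.\tag{A.7}$$

*Step 5: Proof of (i).* Let $Y=\sum_{|u|=t}a_u\tilde B_u$, with $\sum a_u^2=1$. The trace of $(YY')^p$ is a sum over closed walks made of $2p$ segments, so $\kappa=1$. The *shape* of such a walk is the corresponding walk in $\Gamma$, up to relabeling of the nodes, with the letters forgotten.

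We first count the shapes of cycle rank $\chi$ that occur. Every leaf of $\Gamma$ is one of the at most $2p$ endpoints of segments. Since the sum of $(\deg-2)$ over all nodes is $2\chi-2$,
$$d\le\sum(\deg-2)_+\le2p+2\chi.$$
Mark the endpoints and the nodes of degree at least 3. Then $\Gamma$ consists of at most $4p+3\chi$ paths joining at most $4p+2\chi$ marked nodes. So $\Gamma$ and its list of endpoints are specified by $C(p+\chi)$ integers, each at most $(\log N)^2$.

Once these are given, there are at most two choices for each segment. Indeed, in a connected graph of cycle rank at most 1, a nonbacktracking walk between two given nodes is determined by its signed number of turns around the cycle, and at most two such walks have equal length. Three choices would therefore span a connected subgraph of $\Gamma$ with at most $6\ell$ edges and cycle rank at least 2. The map $\Gamma\to\mathfrak G$ that sends a cluster to its block is injective on edges, so this would contradict (A.5). There are thus at most $(\log N)^{C(p+\chi)}$ shapes.

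Fix a shape and assign a letter to each cluster. At most $N(K+k_*)^{V-1}\le2NK^{V-1}$ walks realize this choice, since each observation after the first lies in a known block.

It remains to sum the coefficients over the assignments of letters. Call a cluster *private* if only one segment uses it. As the closed walk is traced, the edges that first reach a node form a spanning tree, and $\chi$ edges remain. At most $\chi$ segments contain the first traversal of a remaining edge. In any other segment, once a new node is reached, all later nodes are new as well, so its private clusters are passed only once. Hence there are at most $\nu+\chi\ell$ private clusters.

Fix the letters of the private clusters. Every other letter is an argument of at least two of the $2p$ coefficients $|a_u|$. For two or more nonnegative functions,
$$\sum_j\prod_if_i(j)\le\prod_i\Big(\sum_jf_i(j)^2\Big)^{1/2}.$$
Applying this to one letter at a time, as in Finner (1992), bounds the sum of the products of coefficients by $(\sum a_u^2)^p=1$. The sum over all assignments is therefore at most $M^{\nu+\chi\ell}$.

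Combining these bounds with (A.7) and (A.1),
$$\mathbb E_{\mathbb Q}\operatorname{tr}(YY')^p\le4N\sum_{\chi\ge0}(\log N)^{C(p+\chi)}\Big(\frac{M^\ell}K\Big)^\chi\max_{\nu\ge0}\Big(\frac{M\Lambda}{\sqrt K}\Big)^\nu\le N(\log N)^{Cp}.$$
By Markov's inequality, $\|Y\|\le(\log N)^C$ except with probability $1/N$, for a larger $C$. Summing over the lengths $t\le\ell$ proves (i); the case $t=0$ is trivial.

*Step 6: Proof of (ii).* Let $Y=E_i\tilde B_uE_j$. The trace of $(YY')^p$ is a sum over closed walks in which $2p$ segments alternate with $2p$ jumps. Each jump stays within a block or cell and has weight at most $3M/K$. Form $\Gamma$ from the segments alone.

A component of $\Gamma$ that contains only one segment either has a cycle or has a cluster that is passed only once. Hence $\kappa\le p+(\nu+\chi)/2$.

The letters are now fixed, so $\Gamma$ is determined by the pattern of coincidences among the $2p(t+1)$ observations visited. There are at most $(\log N)^{Cp\ell}$ patterns, and each is realized by at most $N(2K)^{V-1}$ walks. By (A.7) and (A.1),
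$$\mathbb E_{\mathbb Q}\operatorname{tr}(YY')^p\le N(\log N)^{Cp\ell}\max K^{\kappa-\chi-\nu/2-2p}\le NK^{-p+o(p)},$$
where the maximum is over patterns. Thus $\|Y\|\le K^{-1/3}$ except with probability $1/N$. There are only $N^{o(1)}$ triples $(i,u,j)$, so (ii) follows. □
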